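\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\FA}{\mathrm{FA}}
\newcommand{\ML}{\mathrm{ML}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\PFA}{P_{\varepsilon,\FA}^{(M)}}
\newcommand{\PML}{P_{\varepsilon,\ML}^{(M)}}

\begin{document}

\title{A Short Proof of the First-Arrival Diversity Gain \\ in Molecular Timing Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a molecular timing channel in which $M$ particles are released together at one of two equally likely times, $0$ or $\Delta$, and arrive after independent delays with distribution function $F$. Murin, Chowdhury, Farsad, and Goldsmith showed that optimal detection from the first arrival (FA) has error exponent, or diversity gain, $-\log(1-F(\Delta))$. They assume a differentiable unimodal delay density, and also that the FA density is unimodal for all large $M$. Their proof locates the optimal decision threshold and finds its limit by extreme value theory. We give a proof of a few lines in which no threshold appears: the error probability is half the overlap of two densities, and this overlap is bounded directly. We assume only that the delay density is positive on an interval $(0,b)$, $b\le\infty$, and zero elsewhere. Thus smoothness and both unimodality assumptions can be dropped.
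\end{abstract}

\section{Introduction}

In a molecular timing channel the message is the moment at which particles are released, and the noise is the time they take to reach the receiver. Common models for this delay are the L\'evy law for free diffusion \cite{murin16}, the inverse Gaussian (IG) law for diffusion with drift \cite{sri12}, and the exponential law \cite{rose16}. Releasing many particles at once makes detection more reliable. The exponential rate at which the error probability falls with the number of particles is called the \emph{system diversity gain} \cite{murin17}.

A receiver that uses only the first arrival (FA) need not wait for slow particles. This detector was proposed for L\'evy noise in \cite{murin16}, and its error exponent for that noise was studied in \cite{murinOpt}. The general result is \cite[Thm.~2]{murin17}. For two equally likely release times at distance $\Delta$, a differentiable unimodal delay density supported on the positive half-line, and an FA density that is unimodal whenever enough particles are released, it states that
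\begin{equation}
\D_{\FA}=-\log(1-F(\Delta)), \label{eq:intro}
\end{equation}
where $F$ is the distribution function of the delay.

The proof in \cite{murin17}, which incorporates a simplification credited there to A.~Montanari, is retained in the extended paper \cite{murin18}. It is the simplest earlier proof that we know. It first uses unimodality to reduce the detector to a threshold test. It then invokes the extreme value theorem to show that the threshold tends to $\Delta$, and finally expands the error probability around this limit. To apply the result one must check that the FA density is unimodal. This is done through a separate lemma on the derivative of the delay density \cite[Lemma~1]{murin17}, whose condition is then verified for the model at hand.

In this work we prove \eqref{eq:intro} without any of these steps, for every delay density that is positive on an interval $(0,b)$ and zero elsewhere. We never determine the decision regions. Instead we write the error probability as an overlap integral, and observe that the FA density dominates the delay density, up to any time $t$, after multiplying the latter by $(1-F(t))^M$. This gives the lower bound on the error probability, which is the only nontrivial half of the theorem.

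The ingredients are classical. The overlap formula is the standard expression for the Bayes error, familiar from Le Cam's two-point method \cite[Ch.~2]{tsybakov}. The passage to the limit is the elementary argument behind Laplace's method and the convergence of $L^p$ norms to the supremum norm. Hayashi \cite[Lemma~5]{hayashi} used Laplace's method in a related way, to find the exponents of given location estimators built from the sample extremes. Our upper bound on the error probability is the one in \cite{murin17}. The contribution here is the direct lower bound for the optimal FA detector, and the removal of hypotheses that it permits. We do not revisit the linear detector of \cite{murin17}.

Section~\ref{sec:model} sets up the problem. Section~\ref{sec:gain} proves the theorem and records some consequences of the proof. Section~\ref{sec:profiles} treats particular delay laws, and Section~\ref{sec:conc} concludes.

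{\bf {\slshape Notation}:} Random variables are upper case and their values are lower case. The delay has density $f$, distribution function $F$, and survival function $S\triangleq 1-F$. Logarithms are natural, and $-\log 0=\infty$.

\section{Problem Formulation}\label{sec:model}

\subsection{System Model}

We use the binary model of \cite{murin17}. Fix $\Delta>0$, and let the release time $X$ be uniform on $\{0,\Delta\}$. The $M$ particles arrive at times
\begin{equation}
Y_m=X+Z_m,\qquad m=1,\dots,M,
\end{equation}
where the delays $Z_m$ are i.i.d.\ with density $f$ and are independent of $X$. If a detector errs with probability $P_\varepsilon^{(M)}$, its diversity gain is
\begin{equation}
\D\triangleq\lim_{M\to\infty}\frac{-\log P_\varepsilon^{(M)}}{M}.
\end{equation}
The existence of this limit is part of each statement below.

\subsection{Random Propagation Model}

Our only assumption on the delay is the following.

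\smallskip
\noindent\textbf{(A)} \emph{For some $b\in(0,\infty]$, the density $f$ is positive on $(0,b)$ and zero elsewhere.}
\smallskip

The values of $f$ at $0$ and $b$ are immaterial. Every density admitted in \cite{murin17} satisfies (A) with $b=\infty$. Indeed, a unimodal density that vanishes at a point vanishes on one whole side of that point, so a unimodal density whose support is the positive half-line is positive there. Finite $b$ covers the uniform example of \cite{murin17} and the truncated densities of \cite{murin18}.

\section{System Diversity Gain}\label{sec:gain}

\subsection{The ML Detector}

Suppose that an observation has density $p_0$ when $X=0$ and $p_\Delta$ when $X=\Delta$. A rule that decides $0$ on a set $\mathcal{A}$, and $\Delta$ otherwise, errs with probability $\frac12\int_{\mathcal{A}^c}p_0+\frac12\int_{\mathcal{A}}p_\Delta$. The maximum likelihood (ML) rule chooses the larger density at each point, so only the smaller one is integrated. Hence, however ties are broken, its error probability satisfies
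\begin{equation}
2P_\varepsilon=\int\min\{p_0,p_\Delta\}. \label{eq:overlap}
\end{equation}
The \emph{ML detector} is this rule applied to $(Y_1,\dots,Y_M)$. We denote its error probability by $\PML$.

\subsection{The FA Detector}

As in \cite{murin17}, the \emph{FA detector} is the ML rule applied to $Y_{\FA}\triangleq\min_m Y_m=X+Z_{\FA}$, where $Z_{\FA}\triangleq\min_m Z_m$. We denote its error probability by $\PFA$. Since $\Pr\{Z_{\FA}>y\}=S(y)^M$, the density of $Z_{\FA}$ is
\begin{equation}
g(y)=Mf(y)S(y)^{M-1}. \label{eq:g}
\end{equation}

\begin{theorem}\label{thm:main}
Under (A), $\D_{\FA}=-\log(1-F(\Delta))$.
\end{theorem}

\begin{IEEEproof}
Since $g(y-\Delta)=0$ for $y<\Delta$, \eqref{eq:overlap} gives
\begin{equation}
2\PFA=\int_\Delta^\infty\!\min\{g(y),g(y-\Delta)\}\,dy\le S(\Delta)^M, \label{eq:upper}
\end{equation}
where the minimum was bounded by $g(y)$. If $\Delta\ge b$, then $S(\Delta)=0$ and we are done.

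Otherwise fix $t\in(\Delta,b)$. As $S$ is nonincreasing and at most $1$, \eqref{eq:g} shows that $g(y)\ge f(y)S(t)^M$ for all $y\le t$. Using this for both terms of the minimum,
\begin{equation}
2\PFA\ge S(t)^M\int_\Delta^t\min\{f(y),f(y-\Delta)\}\,dy. \label{eq:lower}
\end{equation}
The last integral is positive by (A), and it does not depend on $M$. Thus every limit point of $-\frac1M\log\PFA$ lies between $-\log S(\Delta)$ and $-\log S(t)$. Since $S$ is continuous, letting $t\downarrow\Delta$ completes the proof.
\end{IEEEproof}

\begin{remark}
The bound \eqref{eq:lower} has a simple meaning. Only the earliest particle has to arrive at an ambiguous time, and this costs a factor independent of $M$. The other particles merely have to be late, and this determines the exponent.
\end{remark}

For completeness, we note that \eqref{eq:overlap} also gives the equivalence of the two detectors when the mode is at the left end of the support \cite[Thm.~3]{murin17}. The underlying comparison of likelihoods is the one used there, and it appears earlier in \cite[Lemma~2]{hayashi}.

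\begin{theorem}\label{thm:mode}
In place of (A), suppose that $f$ is zero on $(-\infty,a)$ and nonincreasing on $(a,\infty)$, for some $a\ge0$. Then, for every $M$,
\begin{equation}
\PML=\PFA=\tfrac12S(a+\Delta)^M.
\end{equation}
In particular, $\D_{\ML}=\D_{\FA}$.
\end{theorem}

\begin{IEEEproof}
For $y<a+\Delta$ we have $f(y-\Delta)=0$. For $y>a+\Delta$ we have $f(y)\le f(y-\Delta)$ and $S(y)\le S(y-\Delta)$. Hence, for either detector, the minimum in \eqref{eq:overlap} is $0$ when the first arrival is before $a+\Delta$, and is $p_0$ when it is after $a+\Delta$. Its integral is $\Pr\{Z_{\FA}>a+\Delta\}=S(a+\Delta)^M$.
\end{IEEEproof}

\subsection{Extensions}

The proof of Theorem~\ref{thm:main} uses (A) only to identify the time at which $f$ and its shift begin to overlap. It therefore gives the gain for any noise density.

\begin{proposition}\label{prop:general}
Let $f$ be any density on the real line. Put $h(y)\triangleq\min\{f(y),f(y-\Delta)\}$ and
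\begin{equation}
\tau\triangleq\inf\Big\{t:\int_{-\infty}^t h(y)\,dy>0\Big\},
\end{equation}
with $\inf\emptyset=\infty$. Then $\D_{\FA}=-\log S(\tau)$, where $S(-\infty)=1$ and $S(\infty)=0$.
\end{proposition}

\begin{IEEEproof}
We have $\min\{g(y),g(y-\Delta)\}\le Mh(y)$, which vanishes for almost every $y<\tau$. So \eqref{eq:upper} holds with lower limit $\tau$ and right-hand side $S(\tau)^M$. This settles the case $\tau=\infty$. Otherwise, for each $t>\tau$, the argument for \eqref{eq:lower} gives $2\PFA\ge S(t)^M\int_{-\infty}^t h$, and this integral is positive. Let $M\to\infty$ and then $t\downarrow\tau$.
\end{IEEEproof}

Some condition such as (A) is needed for the formula \eqref{eq:intro} itself. For example, if $\Delta=1$ and the delay is uniform on $(0,1)\cup(2,3)$, then the FA detector never errs, although $F(\Delta)=\frac12$.

Reflection gives the gain of the last-arrival (LA) detector, which is the ML rule applied to $\max_mY_m$. The formula is that of \cite[Thm.~4]{murin18}, now without unimodality assumptions.

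\begin{corollary}
Under (A), $\D_{\mathrm{LA}}=-\log F(b-\Delta)$.
\end{corollary}

\begin{IEEEproof}
If $b\le\Delta$, the two release times give disjoint arrival intervals, and both sides are infinite. Otherwise write $\Delta-Y_m=(\Delta-X)+(-Z_m)$. This is our channel with noise $-Z_m$, and the last arrival has become the first. Proposition~\ref{prop:general} applies with $\tau=\Delta-b$, and $\Pr\{-Z_1>\tau\}=F(b-\Delta)$.
\end{IEEEproof}

\section{Specific Propagation Profiles}\label{sec:profiles}

Assumption (A) can be checked by inspection, so the four FA gains of \cite[Sec.~IV]{murin17} follow at once.

\subsection{Uniform and Exponential Delays}

For the uniform law on $(0,b)$ with $b>\Delta$, the gain is $\log\frac{b}{b-\Delta}$. For the exponential law with rate $\lambda$, it is $\lambda\Delta$. In both cases Theorem~\ref{thm:mode} shows that the FA detector is optimal for every $M$.

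\subsection{Inverse Gaussian and L\'evy Delays}

Both densities are positive on $(0,\infty)$. For the IG law with mean $\mu$ and shape $\lambda$, the gain is \eqref{eq:intro} with
\begin{align}
F(\Delta)&=\Phi\Big(\sqrt{\lambda/\Delta}\,(\Delta/\mu-1)\Big)\nonumber\\
&\quad+e^{2\lambda/\mu}\,\Phi\Big(-\sqrt{\lambda/\Delta}\,(\Delta/\mu+1)\Big),
\end{align}
where $\Phi$ is the standard normal distribution function. For the L\'evy law with location $0$ and scale $c$, the gain is $-\log\operatorname{erf}\big(\sqrt{c/(2\Delta)}\big)$.

\subsection{A Delay with a Non-Unimodal FA Density}

Unimodality of the FA density is a real restriction, even among differentiable unimodal delay densities. Let $f$ be such a density, positive on $(0,\infty)$ and proportional on $(0,1)$ to
\begin{equation}
\int_0^z\max\{0,\,u\sin(1/u)\}\,du .
\end{equation}
Then $f$ is constant on a sequence of intervals that accumulate at $0$. For every $M\ge2$, the density $g$ is strictly decreasing on each of these intervals. But $g$ is positive on $(0,\infty)$ and tends to $0$ at the origin, so if it were unimodal it would be nondecreasing near $0$. Hence $g$ is not unimodal for any $M\ge2$. Theorem~\ref{thm:main} applies to this delay, while \cite[Thm.~2]{murin17} does not.

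\section{Conclusion}\label{sec:conc}

For binary equiprobable signaling and a delay density that is positive exactly on an interval $(0,b)$, the FA diversity gain is $-\log(1-F(\Delta))$. This follows from the two bounds \eqref{eq:upper} and \eqref{eq:lower} on a single overlap integral. The proof needs no description of the optimal decision rule, and no smoothness or unimodality of the delay density or the FA density.

\end{document}
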